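# A Kraft Inequality for Strongly χ²-Private Disclosure of a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes an i.i.d. stream of useful data that is correlated with a hidden private stream, and releases a message after every sample. One strong $\chi^2$-privacy budget must cover all releases, for every realization of the transcript. We determine how far the disclosed information must lag behind the optimal linear growth. For every invertible leakage matrix other than a permutation, and for every nonsingular source, a lag $\rho_t$ at time $t$ is achievable up to an additive constant if and only if $\sum_t e^{-\rho_t}<\infty$. In particular, the smallest worst-case lag over $n$ samples is $\log(n/\epsilon^2)+O(1)$. The mechanism is causal and emits a fixed number of fair bits per sample. The converse holds even if the agent sees the whole stream in advance and privacy is only required on average.

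## I. Introduction

Sensors and medical registers produce data indefinitely, and their users want results while the data are still arriving. An adversary can store every release, so a privacy guarantee should apply to the entire transcript.

Most information-theoretic designs concern a single release. In [2], perfect privacy is studied, and no utility is possible when the leakage matrix is invertible. In [3], leakage is measured by $\chi^2$-information, which is an average over the outputs. In [4], the sources whose full conditional entropy can be disclosed with perfect privacy are characterized. Repeated releases are considered in [5] under differential privacy and in [6] with mutual information as the leakage measure. In [7], causal source coding with a secret key is studied.

Our starting point is the work of Zamani, Oechtering and Skoglund [1]. They introduce the strong $\chi^2$-privacy criterion, which bounds the leakage of every output by $\epsilon^2$. For small $\epsilon$ they show that one fair bit achieves the optimal utility $\frac12\epsilon^2\sigma^2+o(\epsilon^2)$, where $\sigma$ is the largest singular value of a normalized inverse of the leakage matrix. This local approach is extended to output-dependent budgets in [8] and to other Rényi orders in [9]. One extension in [1] treats a disclosure as a first instance of data kept for later use. This suggests the following question: *if the data keep arriving and the budget is never renewed, how much can the user know at each time?*

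The closest work on long blocks is that of Yu and Tan [10], who determine channel resolvability under Rényi divergence. Our first-order rate is the source entropy minus their order-two expression, and we do not claim this rate as new. Recent refinements for soft covering and privacy amplification appear in [11], [12]. These results concern one block whose length is known in advance. To our knowledge, the trade-off among all prefixes of one stream has not been determined.

Our contributions are as follows.

**(i)** In Section II we formulate the streaming problem. For invertible leakage matrices, mechanisms that use a bounded window of samples, including repeated use of the design in [1], have bounded total utility.

**(ii)** In Section III we construct a causal mechanism and prove a converse that matches it up to an additive constant. Together they characterize the achievable lags by a Kraft inequality.

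**(iii)** In Section IV we interpret the result and show that some assumption on the source is necessary.

**(iv)** In Section V we treat growing budgets and obtain a bound on the weight enumerators of linear codes.

## II. System Model and Problem Formulation

Let $(X_t,Y_t)$, $t\ge1$, be i.i.d. with distribution $P_{XY}$ on finite alphabets and with positive marginals. Here $X_t$ is private and $Y_t$ is useful. The agent observes only the useful data. We write $p=P_Y$, $K=|\mathcal Y|$ and $\chi^2(X;U)=\sum_uP_U(u)\chi^2(P_{X|U=u}\|P_X)$. Logarithms are natural, $x_+=\max\{x,0\}$ and $1/0=\infty$.

**Definition 1.** A *streaming mechanism* generates $U_t$ from $(Y^t,U^{t-1})$ through a kernel with a finite output alphabet. It is *$\epsilon$-private* if

$$\chi^2\big(P_{X^t|U^t=u^t}\,\|\,P_X^{\otimes t}\big)\le\epsilon^2 \tag{1}$$

for every $t$ and every $u^t$ of positive probability.

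Define

$$\ell(x,y)=\frac{P_{X|Y}(x|y)}{P_X(x)},\qquad w(y)=\sum_xP_{X|Y}(x|y)\,\ell(x,y),\qquad C=H(Y)-\mathbb E\log w(Y).$$

We have $w(y)=1+\chi^2(P_{X|Y=y}\|P_X)\ge1$ and

$$p(y)w(y)=\sum_xP_{X|Y}(x|y)P_{Y|X}(y|x)\le1. \tag{2}$$

Hence $C\ge0$, with equality exactly when $Y$ is a function of $X$. The optimal rate will be $C$, and we measure the lag by the *redundancy*

$$r_t=tC-I(U^t;Y^t).$$

The problem is to find which bounds on the whole sequence $(r_t)$ can be met by one $\epsilon$-private mechanism.

As in [4], the source is called *singular* if, for each $y$, all nonzero values of $P_{Y|X}(y|\cdot)$ are equal. Equivalently, $\ell(X,Y)=w(Y)$ almost surely.

**Definition 2.** The source is *regular* if at least one of the following holds.

- **(A)** It is not singular.
- **(B)** The columns of $P_{X|Y}$ are linearly independent and $C>0$.

**Remark 1.** Condition (B) covers the whole setting of [1], where $P_{X|Y}$ is square and invertible, except when $Y$ is a relabeling of $X$.

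The next proposition shows that the agent must use a growing part of its past.

**Proposition 1.** *Let $P_{X|Y}$ be invertible, and let $\sigma$ be the largest singular value of $W=\operatorname{diag}(P_Y)^{-1/2}P_{X|Y}^{-1}\operatorname{diag}(P_X)^{1/2}$. If an $\epsilon$-private mechanism generates each $U_t$ from $U^{t-1}$ and the last $m$ samples only, then $I(U^n;Y^n)\le m\sigma^{2m}\epsilon^2$ for all $n$.*

*Proof.* See Appendix A. ∎

## III. Privacy Mechanism Design

We first express leakage as a squared length. Let

$$k(y,y')=\sum_x\frac{P_{X|Y}(x|y)P_{X|Y}(x|y')}{P_X(x)},$$

and extend $k$ and $w$ to sequences by taking products. For functions on $\mathcal Y^t$, define the positive semidefinite form

$$\langle f,g\rangle=\sum_{y,y'\in\mathcal Y^t}\overline{f(y)}\,k(y,y')\,g(y'),\qquad \|f\|^2=\langle f,f\rangle .$$

Note that $k\ge0$, $k(y,y)=w(y)$ and $\sum_{y'}k(y,y')p(y')=1$. If a distribution $q$ on $\mathcal Y^t$ induces $q_X$ on $\mathcal X^t$ through the leakage matrix, then

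$$\|q\|^2=1+\chi^2(q_X\|P_X^{\otimes t}),\qquad \|q\otimes p\|=\|q\|. \tag{3}$$

To track utility we use the weighted support size

$$\Psi(q)=\sum_{y:\,q(y)>0}\frac1{w(y)}.$$

The following proposition provides one bit that roughly halves a large $\Psi$ and has the same small privacy cost for both of its values.

**Proposition 2.** *For every distribution $q$ on $\mathcal Y^t$ and every $\alpha\ge0$, there is $s:\mathcal Y^t\to[-1,1]$ such that $q^\pm=(1\pm s)q$ are distributions and*

$$\|q^+\|^2=\|q^-\|^2\le\|q\|^2+3\alpha, \tag{4}$$

$$\frac{\Psi(q^+)+\Psi(q^-)}2\le\frac{\Psi(q)}2+\frac1{2\alpha}+1. \tag{5}$$

*Proof.* Let $\mathcal L=\{y:0<q(y)w(y)\le\alpha\}$. Consider functions $s$ with values in $[-1,1]$ that vanish outside $\mathcal L$ and satisfy

$$\sum_ys(y)q(y)=0,\qquad\langle q,sq\rangle=0. \tag{6}$$

Define

$$\Phi(s)=\|sq\|^2+3\sum_{y\in\mathcal L}\big(1-s(y)^2\big)q(y)^2w(y).$$

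Start from $s=0$, where $\Phi(0)\le3\alpha$. Suppose that three points of $\mathcal L$ have $|s(y)|<1$. Some nonzero real function $d$ supported on these points satisfies both equations in (6). The coefficient of $\theta^2$ in $\Phi(s+\theta d)$ is

$$\|dq\|^2-3\sum_yd(y)^2q(y)^2w(y),$$

which is nonpositive by the triangle and Cauchy–Schwarz inequalities. Thus $\Phi$ is concave on the segment of admissible functions $s+\theta d$, and at one endpoint it is at most $\Phi(s)$. We move to that endpoint, where one more coordinate equals $\pm1$.

After finitely many moves, $|s|=1$ on all but at most two points of $\mathcal L$, and $\|sq\|^2\le\Phi(s)\le3\alpha$. By (6), $q^\pm$ are distributions and $\|q^\pm\|^2=\|q\|^2+\|sq\|^2$. This proves (4).

A point with $|s(y)|=1$ belongs to the support of exactly one of $q^\pm$. The other points of $\mathcal L$ have total weight $\sum1/w(y)\le2$. Points of the support outside $\mathcal L$ satisfy $1/w(y)<q(y)/\alpha$, so their total weight is at most $1/\alpha$. Therefore $\Psi(q^+)+\Psi(q^-)\le\Psi(q)+1/\alpha+2$. ∎

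The rounding in this proof follows the linear-dependence method of discrepancy theory [13], [14]. Steps orthogonal to the current position are a standard device in balancing games [15].

Suppose that $q$ is the posterior of $Y^t$ given the bits released so far. The agent sends $\pm$ with probability $(1\pm s(Y^t))/2$. By (6), this bit is fair given the earlier bits, and the new posterior is $q^\pm$. We call this an *$\alpha$-step*.

**Proposition 3.** *Let $b=\lceil\log_2(4K)\rceil$, and let $\alpha_t\ge0$ satisfy $\alpha_{t+1}\le2\alpha_t$. There is a streaming mechanism that emits $b$ bits per sample, all independent and fair, such that for all $t$ and $u^t$,*

$$\chi^2\big(P_{X^t|U^t=u^t}\|P_X^{\otimes t}\big)\le12\sum_{i\le t}\alpha_i,\qquad r_t\le\log\Big(3+\frac3{\alpha_t}\Big).$$

*Proof.* When $Y_t$ arrives, the posterior changes from $q$ to $q\otimes p$. The agent then performs $b$ steps with parameters $\alpha_t(3/4)^{b-j}$, $j=1,\dots,b$. These parameters sum to at most $4\alpha_t$, so (3) and (4) give the leakage bound on every transcript.

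Let $Q_t=P_{Y^t|U^t}$ be the random posterior, and put $\psi_t=\mathbb E\Psi(Q_t)$ and $\psi_0=1$. An arrival multiplies $\Psi$ by $\sum_y1/w(y)\le K$. Applying (5) $b$ times gives

$$\psi_t\le2^{-b}K\psi_{t-1}+\sum_{i=0}^{b-1}2^{-i}\Big(\frac{(4/3)^i}{2\alpha_t}+1\Big)\le\frac{\psi_{t-1}}4+\frac3{2\alpha_t}+2 .$$

Since $1/\alpha_{t-1}\le2/\alpha_t$, induction yields $\psi_t\le3+3/\alpha_t$. By Jensen's inequality,

$$r_t=\mathbb E\log\frac1{Q_t(Y^t)w(Y^t)}\le\log\mathbb E\frac1{Q_t(Y^t)w(Y^t)}=\log\psi_t .\qquad∎$$

**Theorem 1.** *For every source and all $\delta_t\ge0$ with $\sum_t\delta_t\le\epsilon^2$, there is an $\epsilon$-private streaming mechanism, emitting $\lceil\log_2(4K)\rceil$ fair bits per sample, with*

$$I(U^t;Y^t)\ge tC-\log\Big(3+\frac{72}{\delta_t}\Big)\quad\text{for all }t.$$

*Proof.* Apply Proposition 3 with $\alpha_t=\frac1{24}\sum_{i\ge t}2^{t-i}\delta_i$. This sequence satisfies $\alpha_{t+1}\le2\alpha_t$, $\alpha_t\ge\delta_t/24$ and $12\sum_t\alpha_t\le\epsilon^2$. ∎

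Theorem 1 spends a separate share of the budget on each time. This may appear wasteful, since consecutive prefixes are almost identical. The next theorem, which is the main result, shows that it cannot be avoided.

**Theorem 2.** *For every regular source there are a constant $\Lambda$ and a sequence $\eta_t\ge0$, decaying faster than every power of $t$, with the following property. For every $n$ and every finite random variable $U$ with Markov chain $X^n-Y^n-U$,*

$$\sum_{t=1}^n\Big(e^{(I(U;Y^t)-tC)/2}-\eta_t\Big)_+^2\le\Lambda\,\chi^2(X^n;U). \tag{7}$$

*Under condition (A), one can take*

$$\eta_t=\beta^t,\qquad\Lambda=4\,\frac{1+\beta}{1-\beta},\qquad\beta=\mathbb E\sqrt{\frac{\ell(X,Y)}{w(Y)}}<1 .$$

*Proof.* Condition (A) is treated in Appendix B and condition (B) in Appendix C. ∎

**Corollary 1 (Kraft inequality).** *Fix a regular source, $\epsilon>0$ and a real sequence $(\rho_t)$. The following are equivalent.*

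1. *$\sum_te^{-\rho_t}<\infty$.*
2. *Some $\epsilon$-private streaming mechanism has $\sup_t(r_t-\rho_t)<\infty$.*
3. *There is a constant $c$ such that, for every $n$, some finite $U$ with $X^n-Y^n-U$ satisfies $\chi^2(X^n;U)\le c$ and $I(U;Y^t)\ge tC-\rho_t-c$ for all $t\le n$.*

*Proof.* Assume 1. Take $\delta_t=\lambda e^{-\rho_t}$ with $\lambda$ chosen so that $\sum_t\delta_t=\epsilon^2$. Theorem 1 gives $r_t\le\rho_t+\log\big((72+3\epsilon^2)/\lambda\big)$, which proves 2.

Statement 2 implies 3 with $U=U^n$, because $I(U^n;Y^t)\ge I(U^t;Y^t)$.

Assume 3. By (7) and the inequality $x^2\le2(x-\eta)_+^2+2\eta^2$ for $x,\eta\ge0$,

$$\sum_{t\le n}e^{-\rho_t-c}\le2\Lambda c+2\sum_t\eta_t^2$$

for every $n$. This proves 1. ∎

For example, redundancy $\log t+2\log\log t+O(1)$ is achievable, while $\log t+\log\log t+O(1)$ is not. Statement 3 shows that neither seeing the future nor replacing the strong criterion by its average changes the answer.

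**Corollary 2.** *Let $r^*(n,\epsilon)$ be the infimum of $\max_{t\le n}r_t$ over $\epsilon$-private streaming mechanisms. For a regular source, fixed $\epsilon>0$ and $n\to\infty$,*

$$-\log\Lambda-o(1)\le r^*(n,\epsilon)-\log\frac n{\epsilon^2}\le\log72+o(1).$$

*Proof.* For the upper bound, take $\delta_t=\epsilon^2/n$ for $t\le n$ and $\delta_t=0$ afterwards. For the lower bound, suppose that $r_t\le r$ for all $t\le n$. Keep the terms with $t>\sqrt n$ in (7). The triangle inequality in $\ell_2$ gives

$$\sqrt{n-\sqrt n}\;e^{-r/2}\le\sqrt\Lambda\,\epsilon+\Big(\sum_{t>\sqrt n}\eta_t^2\Big)^{1/2},$$

and the last term tends to zero. ∎

## IV. Geometric Interpretation and Discussions

By (3), the posterior must remain in a ball of radius $\epsilon$ around the prior. A new sample adds dimensions to this ball without changing the distance of the posterior from the center.

As in [1], each released bit moves the posterior in one of two opposite directions. Here the direction is orthogonal to the current displacement, so squared step lengths add on every transcript. The step is short in the leakage norm, but it is not a small perturbation of the useful data: it removes or doubles all but at most two of the light sequences in $\mathcal L$.

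Under condition (A), the converse has the following interpretation. A small redundancy at time $t$ forces tall, rare peaks in the likelihood ratio of $X^t$. The test functions that detect these peaks at times $i$ and $t$ have correlation $\beta^{|t-i|}$. Hence the costs of different times add, up to a constant factor.

**Example 1.** Consider the first example of [1], where

$$P_{X|Y}=\begin{bmatrix}1/4&2/5\\3/4&3/5\end{bmatrix},\qquad P_Y=\begin{bmatrix}1/4\\3/4\end{bmatrix},\qquad\sigma\approx7.4012 .$$

Here $w\approx(1.05477,\,1.00609)$, $H(Y)\approx0.5623$ and $C\approx0.5445$. Let $\epsilon=0.01$. By Proposition 1, a mechanism that uses only the current sample discloses less than $0.0055$ nats in its lifetime. Theorem 1 with $\delta_t=\epsilon^2/(t(t+1))$ discloses more than $517$ of the roughly $562$ nats in the first $1000$ samples. It then continues indefinitely under the same budget.

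**Example 2.** Let $Y$ be uniform on $\mathbb Z_K$, $K\ge3$, and let $X=Y+N$, where $N$ is an independent fair bit. This source is singular, with $w=K/2$ and $C=\log2$.

If $K$ is even, the parity of $Y_t$ is independent of $X_t$. Releasing it gives $r_t=0$ with no leakage, so regularity cannot be dropped from Theorem 2.

If $K$ is odd, the eigenvalues $(1+e^{2\pi\mathrm ij/K})/2$ of the leakage matrix are all nonzero. Condition (B) then holds, and the worst-case redundancy grows as $\log n$.

## V. Extensions

### A. Privacy problem with a growing budget

Suppose that (1) is required with a budget $\epsilon_t^2>0$ at time $t$.

**Proposition 4.** *For a regular source, $\sup_tr_t<\infty$ is achievable if and only if $\inf_t\epsilon_t^2/t>0$.*

*Proof.* If $\epsilon_t^2\ge\lambda t$ with $\lambda>0$, apply Proposition 3 with $\alpha_t=\lambda/12$. Conversely, let $r_t\le r$ for all $t$. Then (7) gives $\Lambda\epsilon_n^2\ge\sum_{t\le n}(e^{-r/2}-\eta_t)_+^2=(e^{-r}+o(1))n$. ∎

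### B. Linear mechanisms and weight enumerators

Let $\mathcal C\subseteq\mathbb F_2^n$ be a linear code, and let $\kappa_t$ be the dimension of its subcode supported on the first $t$ positions. For $0<z<1$, put $\nu_t=2^{\kappa_t}\big(\frac{1+z}2\big)^t$, and write $|v|$ for Hamming weight. The MacWilliams identity gives $\sum_{v\in\mathcal C}z^{|v|}\ge\max_t\nu_t$. Theorem 2 essentially replaces this maximum by a sum.

**Proposition 5.** *There are $\Lambda$ and $\beta<1$, depending only on $z$, such that every linear code satisfies*

$$\sum_{v\in\mathcal C\setminus\{0\}}z^{|v|}\ge\frac1\Lambda\sum_{t=1}^n\big(\sqrt{\nu_t}-\beta^t\big)_+^2 .$$

*For some linear code with the same dimensions $\kappa_t$, the left side is at most $\sum_t\nu_t$.*

*Proof.* Let $Y$ be a fair bit, and let $X$ be its output through a binary symmetric channel with crossover probability $(1-\sqrt z)/2$. Then (A) holds and $e^{-C}=(1+z)/2$. Let $U$ consist of the inner products of $Y^n$ with a basis of $\mathcal C$.

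Each posterior density has Fourier coefficients $\pm1$ on $\mathcal C$ and zero elsewhere. Thus $I(U;Y^t)=\kappa_t\log2$, and Parseval's identity gives $\chi^2(X^n;U)=\sum_{v\in\mathcal C\setminus\{0\}}z^{|v|}$. The first claim follows from (7).

For the second claim, whenever $\kappa_t>\kappa_{t-1}$, choose an independent generator whose last nonzero position is $t$ and whose earlier entries are uniform. Each of the $2^{\kappa_t-1}$ codewords ending at $t$ has $\mathbb Ez^{|v|}=z\big(\frac{1+z}2\big)^{t-1}$. Their expected contribution is therefore $\frac z{1+z}\nu_t\le\nu_t$. ∎

Read backwards, $\mathcal C$ is a linear tree code, and $C$ is the cutoff rate of a binary-input channel with Bhattacharyya parameter $z$. Thus, at exactly the cutoff rate, where $\kappa_t=tC/\log2+O(1)$, the union Bhattacharyya sum of every linear tree code grows at least linearly. A related converse for sequential decoding above the cutoff rate is given in [16].

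## VI. Conclusion

For regular sources, the redundancy sequences allowed by a lifetime strong $\chi^2$-privacy budget are characterized, up to an additive constant, by a Kraft inequality. Being nearly optimal at all of the first $n$ times costs $\log(n/\epsilon^2)+O(1)$ nats, and a causal mechanism achieves this.

We have not determined the best additive constant or classified singular sources whose leakage matrix has dependent columns. Our mechanism stores a distribution on $\mathcal Y^t$, and an efficient implementation for general sources remains open.

## Appendix A

Let $T_t=\{t-m+1,\dots,t\}\cap\{1,\dots,n\}$. By the chain rule and the window assumption,

$$I(U^n;Y^n)=\sum_{t\le n}I(U_t;Y_{T_t}|U^{t-1})\le\sum_{t\le n}I(U^n;Y_{T_t})\le\sum_{t\le n}\chi^2(Y_{T_t};U^n).$$

The matrix $W^{\otimes|T_t|}$ maps the normalized posterior perturbation of $X_{T_t}$ to that of $Y_{T_t}$. Also $\sigma\ge1$, because $W\sqrt{P_X}=\sqrt{P_Y}$. Hence $\chi^2(Y_{T_t};U^n)\le\sigma^{2m}\chi^2(X_{T_t};U^n)$.

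Fix $u^n$ and let $h=P_{X^n|U^n=u^n}/P_X^{\otimes n}$. The leakage about $X_{T_t}$ is the squared $L^2(P_X^{\otimes n})$-norm of the projection of $h-1$ onto the centered functions of $X_{T_t}$. For $t$ in one residue class modulo $m$, the windows are disjoint, so these subspaces are orthogonal. Each class therefore contributes at most $\epsilon^2$. Summing over the $m$ classes and averaging over $u^n$ proves Proposition 1.

## Appendix B

We prove Theorem 2 under (A). Put $a_t=P_{Y^t|U}(Y^t|U)\,w(Y^t)$. Since $\mathbb E\log a_t=I(U;Y^t)-tC$, Jensen's inequality gives

$$e^{(I(U;Y^t)-tC)/2}\le\mathbb E\sqrt{a_t}. \tag{8}$$

Define $h_0=1$ and

$$h_t=\frac{P_{X^t|U}(X^t|U)}{P_X^{\otimes t}(X^t)},\qquad M_t=\prod_{i\le t}\frac{\ell(X_i,Y_i)}{w(Y_i)},\qquad h^*=\max_{0\le t\le n}h_t,\qquad G=\sqrt{h^*}-1 .$$

The Markov chain implies $\mathbb E[M_t|Y^n,U]=1$ and

$$h_t=\sum_{y^t}P_{Y^t|U}(y^t|U)\prod_{i\le t}\ell(X_i,y_i)\ge a_tM_t .$$

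The last inequality keeps only the true sequence, as in single-block resolvability converses [10]. Since $\mathbb E\sqrt{M_t}=\beta^t$, we obtain

$$\mathbb E\sqrt{a_t}=\mathbb E\big[\sqrt{a_t}\,M_t\big]\le\mathbb E\sqrt{h_tM_t}\le\beta^t+\mathbb E\big[G\sqrt{M_t}\big]. \tag{9}$$

We now combine all times. The variable $\ell(X,Y)/w(Y)$ has mean one and is not constant, so $\beta<1$. By independence of the samples,

$$\mathbb E\sqrt{M_iM_t}=\beta^{|t-i|}.$$

This Gram matrix has row sums, and hence operator norm, at most $(1+\beta)/(1-\beta)$. Therefore

$$\sum_{t=1}^n\Big(\mathbb E\big[G\sqrt{M_t}\big]\Big)^2\le\frac{1+\beta}{1-\beta}\,\mathbb EG^2. \tag{10}$$

A related additivity property of products of independent mean-one variables is proved by Latała [17].

It remains to bound $\mathbb EG^2$. Let $\mathbb E_0$ denote expectation under $P_X^{\otimes n}\times P_U$. Under this law, $h_t$ is a martingale for the filtration generated by $(U,X^t)$. The true law of $(X^n,U)$ has density $h_n$ with respect to it. Using $h^*\ge1$ and Doob's $L^2$ maximal inequality,

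$$\mathbb EG^2=\mathbb E_0[h_nG^2]\le\mathbb E_0\big(h^*-\sqrt{h^*}\big)^2\le\mathbb E_0(h^*-1)^2\le4\,\mathbb E_0(h_n-1)^2=4\chi^2(X^n;U).$$

Together with (8)–(10), this proves (7).

## Appendix C

We prove Theorem 2 under (B). The source may now be singular, in which case $M_t=1$ and Appendix B gives no bound. Instead we use kernels with nonnegative entries and a controlled spectrum, in the spirit of Delsarte's method [18].

By (B), the form of Section III is an inner product on $\mathbb C^{\mathcal Y}$. All norms and adjoints refer to it and to its tensor powers. Constants depend only on the source.

**Step 1: An operator for one block.** Define the self-adjoint operator $B$ by

$$\langle f,Bg\rangle=\sum_{y\ne y'}\overline{f(y)}\,k(y,y')\,g(y').$$

By (2) and $C>0$,

$$\tau:=\langle p,Bp\rangle=1-\sum_yp(y)^2w(y)>0 .$$

For real $\theta$, let $V_\theta=I+(e^{\mathrm i\theta}-1)B$. The form $\langle f,V_\theta^{\otimes m}g\rangle$ has kernel $k(y,y')e^{\mathrm i\theta d_H(y,y')}$, where $d_H$ is the Hamming distance. For each eigenvalue $\lambda$ of $B$,

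$$|1+(e^{\mathrm i\theta}-1)\lambda|^2=1+2\lambda(\lambda-1)(1-\cos\theta).$$

Thus $\|V_\theta\|\le1+O(\theta^2)$.

Take $\theta=m^{-3/4}(\zeta-\zeta')$, with $\zeta,\zeta'$ independent and uniform on $[0,1]$, and put $R_m=\mathbb EV_\theta^{\otimes m}$. This operator is self-adjoint, because $V_\theta^*=V_{-\theta}$ and $\theta$ is symmetric. Its form has kernel $k(y,y')\phi_m(d_H(y,y'))$, where

$$\phi_m(v)=\big|\mathbb Ee^{\mathrm ivm^{-3/4}\zeta}\big|^2\ge0,\qquad\phi_m(0)=1,\qquad\phi_m(v)\le4m^{3/2}/v^2 .$$

Let $\theta'$ be an independent copy of $\theta$. Uniformly in both variables,

$$\langle V_\theta p,V_{\theta'}p\rangle=e^{\mathrm i\tau(\theta'-\theta)}\big(1+O(m^{-3/2})\big).$$

Consequently,

$$\|R_mp^{\otimes m}\|^2=\mathbb E\langle V_\theta p,V_{\theta'}p\rangle^m=\phi_m(\tau m)^2+O(m^{-1/2})=O(m^{-1/2}).$$

Hence there is $c\ge1$ such that, for all $m\ge1$,

$$\|R_m\|\le e^{c/\sqrt m},\qquad\|R_mp^{\otimes m}\|\le c\,m^{-1/4}. \tag{11}$$

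**Step 2: Dyadic blocks counted backwards from $t$.** Let $J(t)=\lfloor\log_2(t+1)\rfloor$ and

$$S_t=I^{\otimes(t+1-2^{J(t)})}\otimes R_{2^{J(t)-1}}\otimes\cdots\otimes R_2\otimes R_1 .$$

The form of $S_t$ has a nonnegative kernel with diagonal $w$. Thus every distribution $q$ on $\mathcal Y^t$ satisfies

$$\sum_yq(y)^2w(y)\le\langle q,S_tq\rangle. \tag{12}$$

For $l\ge0$, define $\eta_l>0$ by

$$\eta_l^2=\exp\Big(c\sum_{j\ge0}2^{-j/2}\Big)\,c^{J(l)}\,2^{-J(l)(J(l)-1)/8}.$$

This sequence decays faster than every power of $l$. If $l\le t$, the last $J(l)$ blocks lie within the last $l$ coordinates. We apply the second bound in (11) to these blocks and the first bound to the others. For every function $f$ on $\mathcal Y^{t-l}$, this gives

$$\|S_t(f\otimes p^{\otimes l})\|\le\eta_l^2\|f\|. \tag{13}$$

**Step 3: Summation over prefixes.** Fix $u$, and let $q_t=P_{Y^t|U=u}$ and $A_t(u)=\sum_yq_t(y)^2w(y)$. Put $q_0=d_0=1$ and $d_i=q_i-q_{i-1}\otimes p$ for $i\ge1$.

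For $i\ge1$, summing $d_i$ over its last coordinate gives zero. Since $\sum_{y'}k(y,y')p(y')=1$, it follows that $d_i$ is orthogonal to $q_{i-1}\otimes p$. By (3),

$$\sum_{i=1}^n\|d_i\|^2=\|q_n\|^2-1=\chi^2\big(P_{X^n|U=u}\|P_X^{\otimes n}\big). \tag{14}$$

We have $q_t=\sum_{i=0}^td_i\otimes p^{\otimes(t-i)}$. Since $S_t$ is self-adjoint, (13) can be applied to either argument of the form. Taking the geometric mean of the two bounds gives

$$\big|\big\langle d_i\otimes p^{\otimes(t-i)},S_t\big(d_j\otimes p^{\otimes(t-j)}\big)\big\rangle\big|\le\eta_{t-i}\eta_{t-j}\|d_i\|\|d_j\| .$$

Summing over $i,j$ and using (12), we obtain

$$\sqrt{A_t(u)}\le\eta_t+\sum_{i=1}^t\eta_{t-i}\|d_i\| .$$

Let $\Lambda=(\sum_{l\ge0}\eta_l)^2$. Young's convolution inequality and (14) yield

$$\sum_{t=1}^n\Big(\sqrt{A_t(u)}-\eta_t\Big)_+^2\le\Lambda\,\chi^2\big(P_{X^n|U=u}\|P_X^{\otimes n}\big). \tag{15}$$

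Finally, $A_t(U)=\mathbb E[a_t|U]$, so $\mathbb E\sqrt{a_t}\le\mathbb E\sqrt{A_t(U)}$. The function $x\mapsto(x-\eta_t)_+^2$ is convex and nondecreasing. Averaging (15) over $u$ and applying (8), which holds for every source, proves (7).

## References

[1] A. Zamani, T. J. Oechtering, and M. Skoglund, "A design framework for strongly χ²-private data disclosure," *IEEE Trans. Inf. Forensics Security*, vol. 16, pp. 2312–2325, 2021.

[2] B. Rassouli and D. Gündüz, "On perfect privacy," in *Proc. IEEE ISIT*, 2018.

[3] H. Wang, L. Vo, F. P. Calmon, M. Médard, K. R. Duffy, and M. Varia, "Privacy with estimation guarantees," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[4] S. E. Coban, Y. Y. Shkel, and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[5] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. ACM STOC*, 2010.

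[6] M. A. Erdogdu and N. Fawaz, "Privacy-utility trade-off under continual observation," in *Proc. IEEE ISIT*, 2015.

[7] Y. Kaspi and N. Merhav, "Zero-delay and causal secure source coding," arXiv:1311.4723, 2013.

[8] A. Zamani, P. Sadeghi, and M. Skoglund, "Privacy-utility trade-offs under multi-level point-wise leakage constraints," arXiv:2601.04815, 2026.

[9] A. Zamani, M. A. Zarrabian, P. Sadeghi, and M. Skoglund, "On privacy mechanism design under a bounded α-lift leakage constraint with χ²-utility," arXiv:2610.13685, 2026.

[10] L. Yu and V. Y. F. Tan, "Rényi resolvability and its applications to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[11] S.-B. Li, K. Li, and L. Yu, "Two-parameter Rényi information quantities with applications to privacy amplification and soft covering," arXiv:2511.02297, 2025.

[12] M. Berta, H.-C. Cheng, and M. Tomamichel, "Second-order expansion of privacy amplification under f-divergence criteria," arXiv:2609.11794, 2026.

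[13] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[14] I. Bárány and V. S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," *Linear Algebra Appl.*, vol. 41, 1981.

[15] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[16] E. Arıkan, "An upper bound on the cutoff rate of sequential decoding," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[17] R. Latała, "L₁-norm of combinations of products of independent random variables," *Israel J. Math.*, vol. 203, 2014.

[18] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.
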